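\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\Prob}{\mathbb{P}}

\title{Checking Only the True Class:\\
A Short Proof of Robustness for Confident Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model used to find label errors makes errors of its own. The main theorem
of confident learning (CL), due to Northcutt, Jiang, and Chuang, gives
conditions under which CL recovers the true labels, and their joint
distribution with the noisy labels, although every predicted probability is
perturbed. The published proof derives a formula for the thresholds, analyzes
CL with error-free probabilities, and shows that the perturbation preserves
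every threshold comparison. We give a direct proof without these three
stages. It makes one comparison per example, for the true class, and uses the
fact that an average is at most its largest term. One further inequality
handles the sampling error in the thresholds, which the published proof sets
to zero. The same approach extends the per-class robustness of CL from
increasing affine distortions to all nondecreasing ones.
\end{abstract}

\section{Introduction}

Methods that clean a dataset often judge each label by the predictions of an
imperfect model. When a label and a prediction disagree, either may be at
fault. Why should such a method return the right labels, and how much work does
it take to see that it does?

\citet{njc}, hereafter NJC, answer the first question for confident learning
(CL) under the class-conditional form of the noise process of \citet{al}. CL
gives each class a threshold and assigns an example to a class whose threshold
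it reaches. Their main result, Theorem~2, allows an error in every predicted
probability. Its proof is a reduction to the error-free case (their
Theorem~1), which rests in turn on a formula for the thresholds (their
Lemma~1).

The reduction is unnecessary. Take an example of true class $j$.
(a)~\textbf{Average.} Its error-free probability for class $j$ is the largest
entry in row $j$ of the noise matrix, and the error-free threshold $t_j$ is an
average of entries in that row. So the example starts at or above $t_j$.
(b)~\textbf{Perturb.} Apart from a shift that also moves the threshold, the
permitted error is no larger than this lead. So the example stays at or above
the threshold. (c)~\textbf{Exclude.} The theorem assumes that no example
reaches two thresholds. So the example is assigned to $j$.

We make two contributions. First, we turn these three observations into a
complete proof of the theorem, including its passage to the limit
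$n\to\infty$. The only outside tools are the inequalities of Markov and
Chebyshev. Second, we prove the other two guarantees of NJC in a few lines,
one of them for a larger class of distortions. The main proof uses neither.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:methods} recalls
the method. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:examples} tests their hypotheses on a two-class dataset.
Section~\ref{sec:related} credits earlier ideas and compares the two proofs,
and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Framework and Problem Set-up}\label{sec:setup}

A dataset has $n$ examples, indexed by $k$, and $m$ classes, indexed by
$i,j,l$. Example $k$ has an observed label $\tilde y_k$ and a hidden true label
$y_k^*$. A model gives it a predicted probability $\hat p_{kj}$ for each class
$j$. As in NJC, these may be arbitrary real numbers.

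\paragraph{Notation}
Table~\ref{tab:notation} lists the symbols. Our $T$ and $Q$ are the matrices
that NJC call $Q_{\tilde y|y^*}$ and $Q_{\tilde y,y^*}$.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\smallskip
\begin{tabular}{rl}
\toprule
\textbf{Notation} & \textbf{Definition}\\
\midrule
$T_{ij}$ & Noise rate $p(\tilde y=i\mid y^*=j)$\\
$Q_{ij}$ & Joint probability $p(\tilde y=i,\,y^*=j)$\\
$X_i,\ n_i$ & The set $\{k:\tilde y_k=i\}$ and its size\\
$X_{ij},\ N_{ij}$ & The true bin $\{k:\tilde y_k=i,\ y_k^*=j\}$ and its size\\
$\hat p_{kj}$ & Predicted probability of class $j$ for example $k$\\
$p^*_{kj}$ & Ideal (error-free) probability, equal to $T_{j,y_k^*}$\\
$\hat t_j,\ t_j$ & Thresholds computed from $\hat p$ and from $p^*$
 (Eqn.~\ref{eq:thresholds})\\
$\hat X_{ij},\ \hat Q_{ij}$ & The CL estimates of $X_{ij}$ and $Q_{ij}$\\
$M,\ K$ & Numbers of missed examples and of collisions
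 (Definition~\ref{def:miss})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Assumptions}
Every $X_i$ is nonempty. We condition on the labels, so only the predictions
are random. When $n\to\infty$, we keep $m$, $T$, and $Q$ fixed and assume
\begin{equation}\label{eq:counts}
N_{ij}/n\to Q_{ij},\qquad\text{with } N_{ij}=0 \text{ whenever } Q_{ij}=0 .
\end{equation}
This covers the convention of NJC that $N=nQ$ up to rounding. It also holds
almost surely when the label pairs are sampled independently from $Q$.

\paragraph{Goal}
The task is to recover the bins $X_{ij}$, whose off-diagonal members contain
the label errors, and the joint distribution $Q$.

\begin{definition}[Recovery]
Recovery is \emph{exact} if $\hat X_{ij}=X_{ij}$ for all $i,j$ and
$\hat Q=N/n$. It is \emph{consistent}, written $\hat X\approxeq X$ and
$\hat Q\approxeq Q$, if
$n^{-1}\sum_{i,j}|\hat X_{ij}\triangle X_{ij}|\to0$ and $\hat Q\to Q$ in
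probability. Here $\triangle$ denotes symmetric difference.
\end{definition}

\section{CL Methods}\label{sec:methods}

This section recalls the estimator of NJC (their Eqns.~1--3).

\paragraph{The confident joint}
The threshold that CL computes for class $j$, and its ideal counterpart, are
\begin{equation}\label{eq:thresholds}
\hat t_j=\frac1{n_j}\sum_{k\in X_j}\hat p_{kj},
\qquad
t_j=\frac1{n_j}\sum_{k\in X_j}p^*_{kj}.
\end{equation}
Example $k$ \emph{passes} class $j$ if $\hat p_{kj}\ge\hat t_j$. Among the
classes that $k$ passes, CL selects the class $j$ with the largest
$\hat p_{kj}$ and places $k$ in $\hat X_{\tilde y_k,j}$. An example that passes
no class goes in no bin. The \emph{confident joint} is the matrix
$C_{ij}=|\hat X_{ij}|$.

\paragraph{Estimating the joint}
Each row of $C$ is rescaled to the observed frequency of its label:
\begin{equation}\label{eq:joint}
\hat Q_{ij}=\frac{n_i}{n}\cdot\frac{C_{ij}}{\sum_l C_{il}} .
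\end{equation}
If row $i$ of $C$ is zero, let row $i$ of $\hat Q$ be any nonnegative vector
with sum $n_i/n$.

\begin{definition}[Misses and Collisions]\label{def:miss}
An example is \emph{missed} if it does not pass its true class. It is a
\emph{collision} if it passes more than one class. We write $M$ and $K$ for the
numbers of such examples.
\end{definition}

\section{Theory}\label{sec:theory}

We treat the three conditions of NJC in their order, ending with the main
theorem. Throughout, ``the diagonal of $T$ maximizes its rows'' means
$T_{jj}\ge T_{jl}$ for all $j,l$, with ties allowed. The following bookkeeping
lemma holds for arbitrary predictions. It shows that, without collisions, only
misses need to be counted.

\begin{lemma}[Counting]\label{lem:count}
Both $\sum_{i,j}|\hat X_{ij}\triangle X_{ij}|$ and
$\sum_{i,j}|n\hat Q_{ij}-N_{ij}|$ are at most $2(M+K)$.
\end{lemma}

\subsection{Noiseless Predicted Probabilities}

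\begin{condition}[Ideal]
The predictions are \emph{ideal} if $\hat p_{kj}=p^*_{kj}$ for all $k,j$.
\end{condition}

\begin{proposition}[Exact Label Errors]\label{prop:ideal}
If the predictions are ideal, and the diagonal of $T$ maximizes its rows and
strictly maximizes its columns, then recovery is exact.
\end{proposition}

This is Theorem~1 of NJC. Strictness serves only to make the selected class
unambiguous.

\subsection{Noisy Predicted Probabilities}

\begin{condition}[Per-Class Monotone]
The predictions are \emph{per-class monotone} if $\hat p_{kj}=f_j(p^*_{kj})$
for nondecreasing functions $f_1,\dots,f_m$.
\end{condition}

\begin{proposition}[Per-Class Robustness]\label{prop:class}
If the predictions are per-class monotone without collisions, and the diagonal
of $T$ maximizes its rows, then recovery is exact.
\end{proposition}

Corollary~1.1 of NJC concerns affine $f_j$. Its statement also admits negative
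slopes, which must be excluded (Section~\ref{sec:examples}). We turn now to
errors that vary from one example to the next.

\begin{condition}[Per-Example Diffracted]\label{cond:example}
The predictions are \emph{per-example diffracted} if there are real numbers
$\epsilon_1,\dots,\epsilon_m$ such that each error
$\epsilon_{kj}=\hat p_{kj}-p^*_{kj}$ is uniform on the interval with center
$\epsilon_j$ and radius $|p^*_{kj}-t_j|$. Radius zero means
$\epsilon_{kj}=\epsilon_j$.
\end{condition}

This is Condition~3 of NJC with its two cases merged. The errors move the
threshold of class $j$ by $\epsilon_j$ plus a sampling error, which we call the
\emph{drift}:
\begin{equation}\label{eq:drift}
\delta_j=\hat t_j-t_j-\epsilon_j
=\frac1{n_j}\sum_{k\in X_j}(\epsilon_{kj}-\epsilon_j).
\end{equation}

\begin{theorem}[Per-Example Robustness]\label{thm:main}
Let the predictions be per-example diffracted, and let the diagonal of $T$
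maximize its rows.
\begin{enumerate}
\item[(a)] If every $\delta_j\le0$, then $M=0$. Hence, without collisions,
recovery is exact.
\item[(b)] Let $n\to\infty$. Suppose that the errors of different examples are
independent, or more generally that every $\delta_j\to0$ in probability. Then
$M/n\to0$ in probability. Hence, without collisions, or even if only $K/n\to0$
in probability, $\hat X\approxeq X$ and $\hat Q\approxeq Q$.
\end{enumerate}
\end{theorem}

This is Theorem~2 of NJC under both readings of its conclusion. Their proof
takes the average error over $X_j$ to converge to $\epsilon_j$, sets
$\delta_j=0$ on that ground, and derives equality of the bins. That is
part~(a). Their statement uses $\approxeq$ because the substitution is valid
only in the limit. Part~(b) proves this limit statement for the thresholds that
CL actually computes. NJC do not specify the joint law of the errors, so
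part~(b) asks for no more than the convergence that they use. Since
Lemma~\ref{lem:count} holds for each outcome, part~(b) also applies when the
absence of collisions is viewed as a random event: the probability of having no
collisions and a recovery error above a fixed tolerance tends to zero.

\section{Examples}\label{sec:examples}

One dataset explains the form of these statements. Let $n$ be a multiple of
$6$, and take
\[
T=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
N=nQ=\frac n6\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\text{so that } t_1=t_2=\frac59 .
\]
Give example $k$ the prediction $(5+U_k)/9$ for its true class and
$(5-2U_k)/9$ for the other class. If each $U_k$ is uniform on $[0,2]$, then
Condition~\ref{cond:example} holds with $\epsilon_1=\epsilon_2=0$.

\paragraph{Some control of the drift is necessary}
Draw a single $V$ uniformly from $[0,2]$. Set $U_k=V$ for correctly labeled
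examples and $U_k=2-V$ for mislabeled ones. Then
\[
\delta_1=\delta_2=\frac23\cdot\frac V9-\frac13\cdot\frac{2(2-V)}9
=\frac{4(V-1)}{27}.
\]
Suppose $V>10/7$. The drifts are positive, so no example passes a false class
and there are no collisions. Also $(2-V)/9<\delta_j$, so every mislabeled
example is missed. Thus for every $n$, with probability at least $2/7$, CL has
no collisions and finds none of the $n/3$ label errors. The marginal laws in
Condition~\ref{cond:example} do not by themselves imply consistency.

\paragraph{Recovery need not be exact at finite $n$}
The inequalities just used are strict, so they hold on a nonempty open set of
vectors $(U_1,\dots,U_n)$ in $[0,2]^n$. The same failure therefore has positive
probability when the $U_k$ are independent.

\paragraph{Decreasing distortions fail}
Take instead $\hat p_{kj}=1-p^*_{kj}$. Both thresholds equal $4/9$, while each
example receives $1/3$ for its true class and $2/3$ for the other. There are no
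collisions, and every example lands in a wrong bin.

\section{Related Work}\label{sec:related}

We begin with the origin of the ideas used here, then turn to other guarantees
and to the original proof.

\paragraph{Confident learning}
\citet{en} estimate a noise rate by averaging predicted probabilities over
labeled examples. \citet{nwc} use such averages as thresholds in binary
classification, and observe that the ideal thresholds interpolate between the
two ideal probabilities. The multiclass estimator, the error model, and the
main theorem are due to NJC. So are the elementary facts that we reuse. In the
proof of their Theorem~1, Claim~1 shows $t_j\le T_{jj}$, and Claim~2 notes that
an example in a wrong bin must then be a collision. Both claims concern ideal
probabilities. The shift of the threshold by the mean error comes from the proof
of their Theorem~2. Our contribution is to apply the collision argument directly
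to the perturbed probabilities and to account for the drift. The inequality
used for the drift is the standard one from the proof of Slutsky's theorem.

\paragraph{Label noise estimation}
\citet{zllz} modify the CL thresholds using a concentration inequality for a
truncated mean. \citet{dmzs} give finite-sample bounds for a different
estimator of $T$, based on selective classification, also assuming that the
diagonal dominates each row. We know of no proof of the per-example theorem
other than that of NJC.

\paragraph{Comparison with the original proof}
There are four differences. First, NJC derive a closed form for $t_j$ from
Bayes' rule and the inverse noise rates. We use only its definition as an
average. Second, they prove exact recovery for ideal probabilities through two
cases and two claims. That result assumes column maximality, which the main
theorem does not, so they must also revisit its proof to drop the assumption.
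Our main proof involves neither the ideal case, nor the columns of $T$, nor the
rule for resolving collisions. Third, they prove that
$\hat p_{kj}\ge\hat t_j$ is equivalent to $p^*_{kj}\ge t_j$ for every example
and class, using both cases of the error law. We bound one prediction per
example from below. Their equivalence is stronger than recovery requires, and it
can fail for the nonlinear distortions in Proposition~\ref{prop:class}. Finally,
they substitute $\delta_j=0$ inside a threshold comparison. Predictions can lie
arbitrarily close to the threshold, so this step needs justification, which
part~(b) supplies. The counterpart of their entire argument is
Lemma~\ref{lem:count} with part~(a).

\section{Conclusion and Future Work}\label{sec:conclusion}

Without collisions, CL assigns an example correctly exactly when the example
passes its true class. Checking this one comparison proves the per-example
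theorem and the per-class guarantee. Lemma~\ref{lem:count} charges every
collision as an error, although CL may resolve many of them correctly. A natural
next step is to describe the per-example errors under which recovery survives a
positive fraction of collisions.

\appendix

\section{Theorems and Proofs}\label{app:proofs}

Each result is repeated before its proof. The proof of Theorem~\ref{thm:main}
uses only Lemma~\ref{lem:count}.

\setcounter{lemma}{0}
\setcounter{proposition}{0}
\setcounter{theorem}{0}

\begin{lemma}[Counting]
Both $\sum_{i,j}|\hat X_{ij}\triangle X_{ij}|$ and
$\sum_{i,j}|n\hat Q_{ij}-N_{ij}|$ are at most $2(M+K)$.
\end{lemma}

\begin{proof}
All but at most $M+K$ examples pass their true class and no other, so they are
placed in their true bins. Each remaining example lies in at most two of the
symmetric differences. For the second bound, let
$G_{ij}=|\hat X_{ij}\cap X_{ij}|$. Entrywise, $N\ge G$ and
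$n\hat Q\ge C\ge G$. The entries of $N$ and of $n\hat Q$ each sum to $n$, and
those of $G$ sum to at least $n-M-K$. So both matrices are within $M+K$ of $G$
in entrywise $\ell_1$ distance.
\end{proof}

\begin{proposition}[Exact Label Errors]
If the predictions are ideal, and the diagonal of $T$ maximizes its rows and
strictly maximizes its columns, then recovery is exact.
\end{proposition}

\begin{proof}
Let $j=y_k^*$. By the row condition, $\hat p_{kj}=T_{jj}$ is at least every
term of the average $\hat t_j$, so $k$ passes $j$. By the column condition,
$\hat p_{kj}>\hat p_{kl}$ for $l\ne j$, so $j$ is selected. Thus the bins are
correct and $C=N$, and Eqn.~\ref{eq:joint} gives $\hat Q=N/n$.
\end{proof}

\begin{proposition}[Per-Class Robustness]
If the predictions are per-class monotone without collisions, and the diagonal
of $T$ maximizes its rows, then recovery is exact.
\end{proposition}

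\begin{proof}
For $j=y_k^*$, the prediction $\hat p_{kj}=f_j(T_{jj})$ is at least every term
of the average $\hat t_j$. So $M=0$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{theorem}[Per-Example Robustness]
Let the predictions be per-example diffracted, and let the diagonal of $T$
maximize its rows.
\begin{enumerate}
\item[(a)] If every $\delta_j\le0$, then $M=0$. Hence, without collisions,
recovery is exact.
\item[(b)] Let $n\to\infty$. Suppose that the errors of different examples are
independent, or more generally that every $\delta_j\to0$ in probability. Then
$M/n\to0$ in probability. Hence, without collisions, or even if only $K/n\to0$
in probability, $\hat X\approxeq X$ and $\hat Q\approxeq Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count} and Eqn.~\ref{eq:counts}, it suffices to prove the
claims about $M$. Fix an example $k$ and let $j=y_k^*$. Since $t_j$ is an
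average of entries in row $j$ of $T$, the lead $\gamma_j=T_{jj}-t_j$ is
nonnegative. Since $p^*_{kj}=t_j+\gamma_j$, Condition~\ref{cond:example} says
that
\[
W_k:=\hat p_{kj}-t_j-\epsilon_j\quad\text{is uniform on }[0,2\gamma_j].
\]
By Eqn.~\ref{eq:drift}, example $k$ is missed exactly when $W_k<\delta_j$.

\medskip\noindent\emph{Part (a).}
We have $W_k\ge0\ge\delta_j$, so $k$ is not missed.

\medskip\noindent\emph{Part (b).}
For independent errors, $\delta_j$ has mean zero and variance at most $1/n_j$,
and $n_j\to\infty$ by Eqn.~\ref{eq:counts}. Chebyshev's inequality gives
$\delta_j\to0$ in probability, which is all that we use below.

Suppose $\gamma_j=0$ for every $n$. Then all terms of the average $t_j$ equal
$T_{jj}$, so the errors in Eqn.~\ref{eq:drift} have radius zero. Thus
$\delta_j=0$ and $k$ is not missed.

Otherwise, some $l$ has $T_{jl}<T_{jj}$ and $N_{jl}>0$ for some $n$. Then
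$Q_{jl}>0$, so $\gamma_j\ge(T_{jj}-T_{jl})N_{jl}/n$ is bounded away from zero
for large $n$. For any $\eta>0$,
\begin{equation}\label{eq:miss}
\Prob(k\text{ is missed})
\le\Prob(\delta_j>\eta)+\Prob(W_k<\eta)
\le\Prob(\delta_j>\eta)+\frac{\eta}{2\gamma_j}.
\end{equation}
The right side depends on $k$ only through its class $j$. Letting $n\to\infty$
and then $\eta\to0$ gives $\mathbb{E}[M]/n\to0$, and Markov's inequality
finishes the proof.
\end{proof}

\section{Variants of the Hypotheses}

\paragraph{Non-uniform errors}
NJC remark that other symmetric laws can replace the uniform law on their
intervals. The proof above covers this. Part~(a) uses only $W_k\ge0$. For
part~(b), let the errors be rescaled copies of one symmetric law, and let $F$ be
the distribution function of $W_k/(2\gamma_j)$ when $\gamma_j>0$. Their interval
omits the endpoint $W_k=0$, so $F(0)=0$. The last term of Eqn.~\ref{eq:miss}
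becomes $F(\eta/(2\gamma_j))$, which still tends to zero with $\eta$.

\paragraph{No collisions in the limit}
The collision hypothesis may instead be imposed on the limiting ideal
probabilities, as $T_{lj}<\lim_n t_l$ for all $l\ne j$. The dataset in
Section~\ref{sec:examples} satisfies this. For an example of true class $j$ and
large $n$, the prediction $\hat p_{kl}$ is then uniform on an interval of length
$2(t_l-T_{lj})$ with upper endpoint $t_l+\epsilon_l$. As in
Eqn.~\ref{eq:miss},
\[
\Prob(k\text{ passes }l)
\le\Prob(\delta_l<-\eta)+\frac{\eta}{2(t_l-T_{lj})}.
\]
Every collision passes a false class. So $K/n\to0$ in probability whenever the
drifts tend to zero in probability, and Theorem~\ref{thm:main}(b) applies.

\end{document}
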